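# The normalized trace of a product of $k$ projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical ranges of products of $k$ orthogonal projections fill a region bounded by a sinusoidal spiral, which passes within $O(1/k)$ of every point of the unit circle. We ask what happens on average over all vectors, that is, for the normalized trace $\operatorname{tr}(A)/d$ of such a product on $\mathbb C^d$, with $d$ arbitrary. We locate the boundary of the closure of the set of these traces to first order as $k\to\infty$, by means of a one-dimensional obstacle problem. For fixed $\theta\in(0,2\pi)$, the distance from $e^{i\theta}$ to this set is asymptotic to $\sqrt{\theta(2\pi-\theta)/k}$. The supremum of $|\Im z|/(1-\Re z)$ over the set is asymptotic to $(k/6\pi)^{1/3}$, compared with $k/\pi$ for the spiral. The main tool is a joint inequality for the eigenvalues, valid for every $k$ and $d$. It also gives the optimal rate at which the eigenvalues can approach the unit circle with a prescribed limiting distribution. All of these asymptotics are attained by projections onto complex hyperplanes.

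## 1 Introduction

In the linear model of continual learning of [Evr+22], learning a task projects the error vector orthogonally onto a subspace whose codimension is the rank of the task. A pass through $k$ tasks therefore applies a matrix $A=P_k\cdots P_1$. To bound forgetting, [Swa+23] found all possible values of $\langle A\vec w,\vec w\rangle$ for unit vectors $\vec w$. These values fill $\Gamma_{k+1}$, where $\Gamma_k$ is the region enclosed by the curve $(1-t+te^{2\pi i/k})^k$, $0\le t\le1$.

This describes the worst vector. The extremal products in [Swa+23] act on $\mathbb C^2$, where they rotate one direction and annihilate another. How well can a product of projections rotate nearly all directions at once? The mean of $\langle A\vec w,\vec w\rangle$ over the unit sphere of $\mathbb C^d$ is $\operatorname{tr}(A)/d$, so the set to study is

$$\mathcal T_k:=\Big\{\tfrac1d\operatorname{tr}(P_k\cdots P_1)\ :\ d\ge1,\ P_1,\dots,P_k\text{ orthogonal projections on }\mathbb C^d\Big\}.$$

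This set contains $1$ and is invariant under conjugation. Taking direct sums shows that its closure is convex. It therefore suffices to decide which half-planes $\Re(e^{-i\theta}z)\le1-\delta$ contain it, for $0<\theta\le\pi$ and $0<\delta\le1-\cos\theta$.

### 1.1 Main results

For such $\theta$ and $\delta$, call an absolutely continuous function $G:[0,2\pi]\to\mathbb R$ *admissible* if $G(0)=G(2\pi)=0$ and

$$G(y)\ge\psi(y):=\cos(y-\theta)-(1-\delta)\qquad\text{for all }y.$$

Let $\mathcal E(\theta,\delta)$ be the infimum of $\int_0^{2\pi}G'^2$ over admissible $G$. Lemma 10 gives the minimizer explicitly when $\delta<1$.

**Theorem 1.** *There are absolute constants $C$ and $k_0$ such that the following hold for all $k\ge k_0$, $0<\theta\le\pi$ and $0<\delta\le1-\cos\theta$.*

1. *If $\mathcal E(\theta,\delta)\le\frac{2\pi}k(1-Ck^{-1/12})$, then $\Re(e^{-i\theta}z)\le1-\delta$ for every $z\in\mathcal T_k$.*
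2. *If $\mathcal E(\theta,\delta)\ge\frac{2\pi}k(1+Ck^{-1/4})$, then $\Re(e^{-i\theta}z)>1-\delta$ for some $z\in\mathcal T_k$ obtained from projections onto hyperplanes.*

If $G$ is admissible for $\delta$ and $0<c<1$, then $cG$ is admissible for $c\delta$, so $\mathcal E(\theta,c\delta)\le c^2\mathcal E(\theta,\delta)$. Theorem 1 thus determines $1-\sup_{z\in\mathcal T_k}\Re(e^{-i\theta}z)$ up to a factor $1+O(k^{-1/12})$, uniformly in $\theta$. Its two extreme regimes are the following.

**Corollary 2.** *For fixed $\theta\in(0,2\pi)$, as $k\to\infty$,*

$$\big(1-O_\theta(k^{-1/12})\big)\sqrt{\frac{\theta(2\pi-\theta)}k}\ \le\ \operatorname{dist}(e^{i\theta},\mathcal T_k)\ \le\ \sqrt{\frac{\theta(2\pi-\theta)}k}.$$

*The upper bound holds for every $k\ge1$.*

**Corollary 3.** *As $k\to\infty$,*

$$\sup_{z\in\mathcal T_k\setminus\{1\}}\frac{|\Im z|}{1-\Re z}=\big(1+O(k^{-1/12})\big)\Big(\frac k{6\pi}\Big)^{1/3}.$$

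For $\Gamma_k$, these two quantities are asymptotic to $\theta(2\pi-\theta)/(2k)$ and $k/\pi$ respectively.

Two effects compete. Projections of large codimension create many zero eigenvalues, while projections of small codimension cannot rotate many directions efficiently. The next theorem measures the second effect. For $x,y\in[0,2\pi]$ put

$$g(x,y):=\min(x,y)\,\big(2\pi-\max(x,y)\big),\qquad Q(y_1,\dots,y_n):=\sum_{i,j=1}^ng(y_i,y_j).$$

Eigenvalues are always counted with algebraic multiplicity.

**Theorem 4.** *Let $A$ be a product of orthogonal projections on $\mathbb C^d$ whose codimensions sum to $K$. Let $\lambda_j=|\lambda_j|e^{iy_j}$, with $y_j\in[0,2\pi)$ and $1\le j\le n$, be any $n$ of its eigenvalues. Then*

$$\sum_{j=1}^n\big(1-|\lambda_j|^2\big)\ \ge\ \frac{Q(y_1,\dots,y_n)}{2\,(\sqrt K+4\sqrt n)^2}.$$

Every pair of eigenvalues contributes to $Q$, so the right side is quadratic in $n$ while $n$ is small compared with $K$. The leading constant is optimal, as the proof of the next theorem shows. We identify the unit circle with $[0,2\pi)$ and write $Q(\mu):=\iint g\,d\mu\,d\mu$.

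**Theorem 5.** *Let $\mu$ be a probability measure on the unit circle. For each $k$, let $A_k$ be a product of $k$ orthogonal projections on some $\mathbb C^{d_k}$. If the empirical eigenvalue distributions of the $A_k$ converge weakly to $\mu$, then*

$$\liminf_{k\to\infty}\ \frac{\sqrt k}{d_k}\sum_{j=1}^{d_k}\big(1-|\lambda_j(A_k)|\big)\ \ge\ \sqrt{Q(\mu)}.$$

*For every $\mu$ there is such a sequence for which the limit exists and equals $\sqrt{Q(\mu)}$. When $Q(\mu)>0$, all the projections can be taken onto hyperplanes.*

### 1.2 Earlier work

The numerical range of a product of projections lies in a Stolz domain (see [BS16]), and [Swa+23] found the exact region. The sets $\Gamma_k$ also occur in quantum information as ranges of Bargmann invariants [LT24; ZXL24; Xu25; Pra+25]. These results constrain one vector or one eigenvalue at a time. The bounds on $\mathcal T_k$ that follow from them are the best earlier ones we know that are uniform in $d$. Factorization into projections is studied in [Oik99], and the spectrum of a Kaczmarz sweep, including its zero eigenvalues, in [HH26].

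The continuous analogue of rotating by projections is the isoholonomic problem [Mon90]. Its extremal curves are orbits of one-parameter unitary groups [Mon90; TNH05]. Sönnerborn [Sön24; Sön25] proved a lower bound on their squared length that corresponds to the diagonal terms of $Q$, and showed that it is attained when every rotated direction has its own spare dimension. Our construction in Section 3 samples such an orbit, and it has the cyclic symmetry of the extremal sequences of [Swa+23].

Several tools are borrowed. Summing squared step lengths by the Pythagorean theorem is the argument of [Evr+22; Swa+23]. Lemma 6 is a standard Gramian identity. The map $h$ in Section 2 is the cepstrum, which also describes the information geometry of autoregressive models [CM15]. The matrix in Section 3 solves a classical inverse eigenvalue problem [HJ13, §4.3], and the formula for $\|\vec b\|^2$ there is an instance of the area formula of [Ker93].

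## 2 Eigenvalues near the circle compete for the same projections

This section proves Theorem 4. The plan is to follow the traces of all powers of a matrix as a single point of $\ell^2$, and to bound how far one projection can move that point.

Given $y_1,\dots,y_n\in[0,2\pi)$, let $N(x):=\#\{j:y_j>x\}$, and let $N_0$ be $N$ minus its mean over $[0,2\pi]$. Expanding the square gives $Q=2\pi\|N_0\|_2^2$, where the norm is that of $L^2(0,2\pi)$. For $m\ne0$, the $m$th Fourier coefficient of $N$ is $\sum_j(1-e^{-imy_j})/(2\pi im)$. By Parseval's identity,

$$\frac Q2=\pi\|N_0\|_2^2=\sum_{m\ge1}\frac1{m^2}\Big|\sum_{j=1}^n\big(1-e^{imy_j}\big)\Big|^2.\tag{1}$$

For a square matrix $M$ with operator norm $\|M\|\le1$, define

$$h(M):=\Big(\frac{\operatorname{tr}M^m}m\Big)_{m\ge1}\in\ell^2.$$

With $W:=\operatorname{diag}(e^{iy_1},\dots,e^{iy_n})$, identity (1) says that $\|h(W)-h(I_n)\|=\sqrt{Q/2}$.

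**Lemma 6.** *Suppose that $\|M\|<1$, $\gamma>0$ and $\gamma\,\vec b\,\vec b^*\preceq I-MM^*$. Then $\sum_{m\ge0}|\vec z^*M^m\vec b|^2\le\|\vec z\|^2/\gamma$ for every $\vec z$.*

*Proof.* We have $\gamma\sum_mM^m\vec b\,\vec b^*M^{*m}\preceq\sum_mM^m(I-MM^*)M^{*m}$, and the right side telescopes to $I$. □

**Lemma 7.** *Let $X$ and $Y$ be $d\times n$ matrices with $X^*X=I$ and $\|Y\|<1$. Let $\vec a$ be a unit vector and $\tilde Y:=(I-\vec a\vec a^*)Y$. Put $R:=I-Y^*Y$ and $\tilde R:=I-\tilde Y^*\tilde Y$. Then*

$$\|h(X^*\tilde Y)-h(X^*Y)\|^2\le(\operatorname{tr}\tilde R-\operatorname{tr}R)\Big(1+\frac12\log\frac{\det\tilde R}{\det R}\Big).$$

*Proof.* Let $\vec z:=Y^*\vec a$ and $\sigma:=\vec z^*R^{-1}\vec z$. Interpolate between $\tilde Y$ and $Y$ by $Y_u:=\tilde Y+u\,\vec a\vec z^*$ for $0\le u\le1$. Then $\|Y_u\|\le\|Y\|<1$, and

$$Y_u^*\vec a=u\vec z,\qquad I-Y_u^*Y_u=R+(1-u^2)\vec z\vec z^*.$$

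Taking $u=0$ gives $\operatorname{tr}\tilde R-\operatorname{tr}R=\|\vec z\|^2$ and $\det\tilde R/\det R=1+\sigma$.

Set $\beta:=\sigma/(1+\sigma)$. By the identity $(I-Y_uY_u^*)^{-1}=I+Y_u(I-Y_u^*Y_u)^{-1}Y_u^*$ and the Sherman–Morrison formula,

$$\vec a^*(I-Y_uY_u^*)^{-1}\vec a=1+\frac{u^2\sigma}{1+(1-u^2)\sigma}=\frac1{1-\beta u^2}.$$

The Cauchy–Schwarz inequality then gives $(1-\beta u^2)\,\vec a\vec a^*\preceq I-Y_uY_u^*$. Compress this inequality by $X$. With $M_u:=X^*Y_u$ and $\vec b:=X^*\vec a$, it becomes

$$(1-\beta u^2)\,\vec b\,\vec b^*\preceq I-M_uM_u^*.$$

Since $\frac d{du}M_u=\vec b\vec z^*$, the $m$th coordinate of $\frac d{du}h(M_u)$ is $\vec z^*M_u^{m-1}\vec b$. Lemma 6 now gives

$$\|h(M_1)-h(M_0)\|^2\le\int_0^1\Big\|\frac d{du}h(M_u)\Big\|^2du\le\|\vec z\|^2\int_0^1\frac{du}{1-\beta u^2}.$$

The last integral equals $\sum_{p\ge0}\frac{\beta^p}{2p+1}$, which is at most $1+\frac12\sum_{p\ge1}\frac{\beta^p}p=1+\frac12\log(1+\sigma)$. □

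*Proof of Theorem 4.* Let $\Delta:=\sum_j(1-|\lambda_j|^2)$. A vector whose norm is preserved by $A$ is fixed by every factor. So if $\Delta=0$, then every $\lambda_j$ is $1$ and $Q=0$. Assume $\Delta>0$, and define $\rho\in(0,1)$ by $\rho^2=n/(n+\Delta)$. This choice gives $n(1-\rho^2)=\rho^2\Delta$.

A projection of codimension $r$ is a product of $r$ projections onto hyperplanes. Thus

$$A=(I-\vec a_K\vec a_K^*)\cdots(I-\vec a_1\vec a_1^*)$$

for some unit vectors $\vec a_l$. Schur triangularization provides a $d\times n$ matrix $X$ with $X^*X=I$ and $AX=XT$, where $T$ is triangular with diagonal $\lambda_1,\dots,\lambda_n$. Put

$$Y_0:=\rho X,\qquad Y_l:=(I-\vec a_l\vec a_l^*)Y_{l-1},\qquad R_l:=I-Y_l^*Y_l.$$

Then $X^*Y_0=\rho I$, $X^*Y_K=\rho T$ and $R_0=(1-\rho^2)I$. Moreover,

$$\operatorname{tr}R_K-\operatorname{tr}R_0=\rho^2\big(n-\operatorname{tr}T^*T\big)\le\rho^2\Delta=\operatorname{tr}R_0.$$

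By the AM–GM inequality, $\det R_K\le2^n\det R_0$.

Apply Lemma 7 to each of the $K$ steps and sum with Cauchy–Schwarz. Both factors telescope, and we obtain

$$\|h(\rho T)-h(\rho I)\|\le\sqrt\Delta\,\sqrt{K+\tfrac n2\log2}\le\sqrt\Delta\,\big(\sqrt K+0.6\sqrt n\big).\tag{2}$$

It remains to move the two endpoints out to the unit circle. For $0\le q\le1$,

$$\Big\|\Big(\frac{1-q^m}m\Big)_{m\ge1}\Big\|\le\int_q^1\big\|(s^{m-1})_{m\ge1}\big\|\,ds=\int_q^1\frac{ds}{\sqrt{1-s^2}}=\arccos q.$$

Hence

$$\|h(I)-h(\rho I)\|\le n\arccos\rho=n\arctan\sqrt{\Delta/n}\le\sqrt{n\Delta}.$$

At the other endpoint, use $\arccos q\le\frac\pi2\sqrt{1-q^2}$ and $\sum_j(1-\rho^2|\lambda_j|^2)=2\rho^2\Delta$ to get

$$\|h(W)-h(\rho T)\|\le\sum_j\arccos(\rho|\lambda_j|)\le\frac\pi2\sqrt{2n\Delta}\le2.3\sqrt{n\Delta}.$$

Adding these two bounds to (2) gives $\sqrt{Q/2}\le\sqrt\Delta\,(\sqrt K+4\sqrt n)$. □

We will use the theorem in the following form. Suppose that $A$ has $k$ factors, each of codimension at most $r$, and put

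$$S:=r+\sum_{j=1}^n(1-|\lambda_j|).$$

Then $\Delta\le2(S-r)$, so $2K\Delta\le4kr(S-r)\le kS^2$. Therefore

$$\sqrt Q\le\sqrt k\,S+8\sqrt{nS}.\tag{3}$$

If none of the $\lambda_j$ equals $1$, then $n\le\operatorname{rank}(I-A)\le K$. In that case we also have

$$Q\le50K\Delta\le25kS^2.\tag{4}$$

## 3 Existence of realizations by hyperplanes

We next build products that nearly attain Theorem 4, using only one more dimension than the number of directions being rotated.

**Proposition 8.** *Let $k\ge1$ and $0<y_1\le\dots\le y_n<2\pi$, and put*

$$L:=\sum_{i\le j}y_i(2\pi-y_j)=\frac Q2+\frac12\sum_jy_j(2\pi-y_j).$$

*There is a product $A$ of $k$ projections onto hyperplanes of $\mathbb C^{n+1}$, with eigenvalues $0,\lambda_1,\dots,\lambda_n$, such that*

$$\Big|\operatorname{tr}A^m-\sum_je^{imy_j}\Big|\le\frac{mL}{2k}\qquad\text{for all }m\ge1.$$

*If $L<2k^2$, then also $\prod_j|\lambda_j|\ge\big(1-\frac L{2k^2}\big)^k$.*

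*Proof.* The numbers $c_j:=2\pi(j-1)+y_j$ strictly interlace $0,2\pi,\dots,2\pi n$. All residues of the following rational function are therefore negative, and we can write

$$\frac{\prod_{l=0}^n(x-2\pi l)}{\prod_{j=1}^n(x-c_j)}=x-c_0-\sum_{j=1}^n\frac{b_j^2}{x-c_j}$$

with $c_0$ and the $b_j$ real. Let $\Lambda:=\operatorname{diag}(c_1,\dots,c_n)$ and

$$H:=\begin{pmatrix}\Lambda&\vec b\\ \vec b^*&c_0\end{pmatrix}.$$

Taking a Schur complement shows that $H$ has eigenvalues $0,2\pi,\dots,2\pi n$.

Put $v_j:=2\pi-y_j=2\pi j-c_j$. Computing $\operatorname{tr}H$ gives $c_0=\sum_jv_j$. Computing $\operatorname{tr}H^2$ then gives

$$2\|\vec b\|^2=\sum_jv_j(4\pi j-v_j)-\Big(\sum_jv_j\Big)^2=2\sum_jv_j\sum_{i\le j}(2\pi-v_i)=2L.$$

Let $X$ consist of the first $n$ columns of $I_{n+1}$, and let $\vec e$ be the last column. Set $U:=e^{iH/k}$, so that $U^k=I$. The matrices $P_l:=U^{-l}XX^*U^l$ are projections onto hyperplanes, and

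$$A:=P_k\cdots P_1=(XX^*U)^k.$$

The eigenvalues of $A$ are thus $0$ and those of $T^k$, where $T:=X^*UX$.

To estimate $T$, let $F(s):=X^*e^{isH}X$ and let $f(s)$ be the row vector $\vec e^{\,*}e^{isH}X$. They satisfy

$$F'=i\Lambda F+i\vec bf,\qquad f'=ic_0f+i\vec b^*F,\qquad F(0)=I,\qquad f(0)=0.$$

Since $\|F\|\le1$, the second equation gives $\|f(s)\|\le s\|\vec b\|$. The first gives

$$F(s)-e^{is\Lambda}=i\int_0^se^{i(s-u)\Lambda}\,\vec b\,f(u)\,du,$$

which has trace norm at most $Ls^2/2$. Taking $s=1/k$ and telescoping a product of contractions, we find that $T^{km}-e^{im\Lambda}$ has trace norm at most $mL/(2k)$. As $e^{i\Lambda}=\operatorname{diag}(e^{iy_j})$, this proves the first claim.

For the second claim, Cramer's rule for the unitary matrix $U$ gives $|\det T|=|\vec e^{\,*}U\vec e|$. This is at least

$$\vec e^{\,*}\cos\Big(\frac{H-c_0}k\Big)\vec e\ \ge\ 1-\frac{\|(H-c_0)\vec e\|^2}{2k^2}=1-\frac L{2k^2}.\qquad\square$$

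The proposition also holds trivially for $n=0$, with $A=0$ on $\mathbb C$.

Now take every $y_j$ equal to $\theta$. Then $L=\frac12n(n+1)\theta(2\pi-\theta)$, so

$$\Big|\frac{\operatorname{tr}A}{n+1}-e^{i\theta}\Big|\le\frac1{n+1}+\frac{n\,\theta(2\pi-\theta)}{4k}.$$

Choosing $n=\big\lfloor2\sqrt{k/(\theta(2\pi-\theta))}\big\rfloor$ gives

$$\Big|\frac{\operatorname{tr}A}{n+1}-e^{i\theta}\Big|\le\sqrt{\frac{\theta(2\pi-\theta)}k}\le\frac\pi{\sqrt k}.\tag{5}$$

This is the upper bound in Corollary 2.

## 4 Proof of Theorem 5

The function $g$ vanishes when either argument is $0$ or $2\pi$. It is therefore continuous on the torus, and $Q(\mu)$ is continuous under weak convergence.

*The lower bound.* Let $\varepsilon_k:=\frac1{d_k}\sum_j(1-|\lambda_j(A_k)|)$. Since $\mu$ is supported on the circle, $\varepsilon_k\to0$. Let $r$ be the largest codimension of a factor of $A_k$. Then $A_k$ has at least $r$ zero eigenvalues.

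Apply (3) to the nonzero eigenvalues. We have $S\le\varepsilon_kd_k$ and $n\le d_k$, so

$$\frac{\sqrt Q}{d_k}\le\sqrt k\,\varepsilon_k+8\sqrt{\varepsilon_k}.$$

The left side tends to $\sqrt{Q(\mu)}$, which proves the bound.

*Equality.* If $Q(\mu)=0$, then $\mu$ is the point mass at $1$ and we take $A_k=I$. Otherwise let $n=\lceil2\sqrt{k/Q(\mu)}\rceil$, and choose $n$ angles in $(0,2\pi)$ whose empirical distribution on the circle tends to $\mu$ as $k\to\infty$. Then $L=(2+o(1))k$.

For the matrix $A_k$ of Proposition 8, the inequality $1-q\le-\log q$ gives

$$\sum_{j=1}^{n+1}\big(1-|\lambda_j(A_k)|\big)\le1-k\log\Big(1-\frac L{2k^2}\Big)=2+o(1).$$

In particular, every weak limit of the eigenvalue distributions is supported on the circle. The bound on $\operatorname{tr}A_k^m$ shows that such a limit has the same Fourier coefficients as $\mu$, so the distributions converge to $\mu$. Finally, $2\sqrt k/(n+1)\to\sqrt{Q(\mu)}$, and the lower bound forces equality. □

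The leading constant in Theorem 4 cannot be improved. Multiplying its right side by some $c>1$ would multiply the lower bound just proved by $\sqrt c$, contradicting these examples.

## 5 Removing the dependence on the number of eigenvalues

Near the corner of $\mathcal T_k$ at $1$, the term $8\sqrt{nS}$ in (3) is not obviously small, because $A$ may have very many eigenvalues with tiny arguments. A first application of Theorem 4 lets us discard those eigenvalues. A second application then has the correct constant.

**Lemma 9.** *Let $A$ be a product of $k$ orthogonal projections of codimension at most $r$. Let $\lambda_1,\dots,\lambda_n$ be some of its nonzero eigenvalues, with arguments $y_j\in(0,2\pi)$, and let $S:=r+\sum_j(1-|\lambda_j|)$. If $G$ is a real Lipschitz function on $[0,2\pi]$ with $G(0)=G(2\pi)=0$, then*

$$\sum_{j=1}^nG(y_j)\le S\left(\sqrt{\frac k{2\pi}}\,\big(1+14k^{-1/12}\big)\|G'\|_2+3k^{1/6}\|G'\|_\infty\right).$$

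*Proof.* Since $G(0)=0$ and $G'$ has mean zero, any list of angles satisfies

$$\sum_jG(y_j)=\int_0^{2\pi}G'N=\int_0^{2\pi}G'N_0\le\|G'\|_2\sqrt{\frac Q{2\pi}}.\tag{6}$$

For $0\le x\le\pi$, let

$$\nu(x):=\#\{j:x<y_j\le2\pi-x\}=N_0(x)-N_0(2\pi-x).$$

This function is nonincreasing. By (1) and (4),

$$\int_0^\pi\nu^2\le2\|N_0\|_2^2=\frac Q\pi\le9kS^2.$$

Set $x_0:=k^{-2/3}$, and let $J$ be the set of indices counted by $\nu(x_0)$. Then $x_0|J|^2\le9kS^2$, so $|J|\le3k^{5/6}S$. Apply (3) to the eigenvalues indexed by $J$, noting that passing to a sublist can only decrease $S$. This gives

$$\sqrt{Q\big((y_j)_{j\in J}\big)}\le\sqrt k\,S+8\sqrt3\,k^{5/12}S\le\sqrt k\,S\,\big(1+14k^{-1/12}\big).$$

By (6), the sum of $G(y_j)$ over $J$ is bounded by the first term in the lemma.

For $j\notin J$, put $x_j:=\min(y_j,2\pi-y_j)\le x_0$. Then $|G(y_j)|\le\|G'\|_\infty x_j$, and $j$ is counted by $\nu(x)$ for every $x<x_j$. Hence

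$$\sum_{j\notin J}x_j\le\int_0^{x_0}\nu\le3\sqrt{kx_0}\,S=3k^{1/6}S,$$

which gives the second term. □

## 6 Proof of Theorem 1

Both halves of the theorem come from the minimizer of the obstacle problem. In part 1 it serves as a test function. In part 2 its second derivative tells us where to put the eigenvalues.

**Lemma 10.** *Suppose that $\delta<1$, and write $1-\delta=\cos\alpha$ with $0<\alpha<\pi/2$. There are points $\theta-\alpha\le y_-<y_+\le\theta+\alpha$ and a minimizer $G$ for $\mathcal E(\theta,\delta)$ with the following properties. It is continuously differentiable, it equals $\psi$ on $[y_-,y_+]$, and it is affine on $[0,y_-]$ and on $[y_+,2\pi]$. Moreover, $G'$ is strictly decreasing on $[y_-,y_+]$, and $\|G'\|_\infty\le\sqrt{2\delta}$.*

*Proof.* The assumption $\delta\le1-\cos\theta$ says that $\alpha\le\theta$. Within $[0,2\pi]$, the function $\psi$ is positive exactly on $(\theta-\alpha,\theta+\alpha)$, and it is strictly concave there.

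By the intermediate value theorem, the tangent to $\psi$ at some $y_-\in[\theta-\alpha,\theta)$ passes through $(0,0)$. Likewise, the tangent at some $y_+\in(\theta,\theta+\alpha]$ passes through $(2\pi,0)$. Let $G$ follow the first tangent, then $\psi$, then the second tangent. This function is concave and admissible, and $|G'|\le\sin\alpha\le\sqrt{2\delta}$.

If $\tilde G$ is any admissible function, integration by parts gives

$$\int_0^{2\pi}G'(\tilde G-G)'=\int_{y_-}^{y_+}\cos(y-\theta)\,\big(\tilde G(y)-\psi(y)\big)\,dy\ge0.$$

It follows that $\|\tilde G'\|_2\ge\|G'\|_2$. □

Below we write $\mathcal E$ for $\mathcal E(\theta,\delta)$. All implied constants are absolute and independent of $C$.

### 6.1 Half-planes that contain $\mathcal T_k$

Assume the hypothesis of part 1. Every admissible function vanishes at $0$ and is at least $\delta$ at $\theta$, so $\delta^2\le\pi\mathcal E\le2\pi^2/k$. For large $k$, Lemma 10 therefore applies, and its minimizer satisfies $\|G'\|_\infty=O(k^{-1/4})$.

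Let $A$ be a product of $k$ projections on $\mathbb C^d$, and let $r$ be the largest codimension of a factor. Let $\lambda_1,\dots,\lambda_n$ be those eigenvalues of $A$ for which $\Re(e^{-i\theta}\lambda)>1-\delta$. They are nonzero, and their arguments satisfy $\cos(y_j-\theta)>1-\delta$, so $y_j\in(0,2\pi)$. For each of them,

$$\begin{aligned}\Re(e^{-i\theta}\lambda_j)-(1-\delta)&=\psi(y_j)-(1-|\lambda_j|)\cos(y_j-\theta)\\&\le G(y_j)-(1-\delta)(1-|\lambda_j|).\end{aligned}$$

Every other eigenvalue $\lambda$ has $\Re(e^{-i\theta}\lambda)-(1-\delta)\le0$, and at least $r$ of them are zero. Summing over the whole spectrum gives

$$\Re(e^{-i\theta}\operatorname{tr}A)-(1-\delta)d\le\sum_{j=1}^nG(y_j)-(1-\delta)S,$$

with $S$ as in Lemma 9. That lemma and the hypothesis on $\mathcal E=\|G'\|_2^2$ give

$$\sum_{j=1}^nG(y_j)\le S\Big(1-\frac C2k^{-1/12}+O(k^{-1/12})\Big).$$

Since $\delta=O(k^{-1/2})$, the right side is at most $(1-\delta)S$ once $C$ is large enough. This proves part 1.

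### 6.2 Half-planes that do not contain $\mathcal T_k$

Assume the hypothesis of part 2. If $\delta>\pi/\sqrt k$, then (5) supplies the required point. So suppose that $\delta\le\pi/\sqrt k<1$, and take $G$ from Lemma 10.

The function $\Phi:=\frac k\pi\big(G'-G'(2\pi)\big)$ is continuous. It decreases strictly to $0$ on $[y_-,y_+]$ and is constant on either side. For each integer $p$ with $0<p<\Phi(0)$, take the point of $(y_-,y_+)$ at which $\Phi=p$. List these points in increasing order as $y_1,\dots,y_n$. Their counting function satisfies $0\le\Phi-N\le1$. Consequently,

$$n\le\frac{2k}\pi\sqrt{2\delta},\qquad\Big\|N_0-\frac k\pi G'\Big\|_2^2\le2\pi.$$

Let $A$ be the product given by Proposition 8 for these angles. We have $\psi(y_j)=G(y_j)$ for every $j$, and $L\le\pi\|N_0\|_2^2+n\pi^2/2$. Using the identity in (6) and completing the square,

$$\begin{aligned}
\Re(e^{-i\theta}\operatorname{tr}A)-(1-\delta)(n+1)&\ge\sum_j\psi(y_j)-\frac L{2k}-1\\
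&\ge\int_0^{2\pi}G'N_0-\frac\pi{2k}\|N_0\|_2^2-\frac{n\pi^2}{4k}-1\\
&=\frac{k\mathcal E}{2\pi}-\frac\pi{2k}\Big\|N_0-\frac k\pi G'\Big\|_2^2-\frac{n\pi^2}{4k}-1\\
&\ge\frac{k\mathcal E}{2\pi}-1-\frac{\pi^2}k-\frac\pi2\sqrt{2\delta}.
\end{aligned}$$

The last two terms are $O(k^{-1/4})$, so the expression is positive once $C$ is large enough. This proves part 2. □

## 7 The distance to the circle and the corner at $1$

The corollaries follow by estimating $\mathcal E$ when $\delta$ is very small and when $\delta$ is as large as allowed.

*Proof of Corollary 2.* The upper bound is (5). For the lower bound we may assume $\theta\le\pi$, by symmetry. Take

$$\delta:=(1-Ck^{-1/12})\sqrt{\frac{\theta(2\pi-\theta)}k},$$

with $C$ as in Theorem 1 and $k$ large. Write $1-\delta=\cos\alpha$, so that $\alpha=O(k^{-1/4})$. Consider the function that equals $\delta$ on $[\theta-\alpha,\theta+\alpha]$ and falls linearly to $0$ at both ends of $[0,2\pi]$. It is admissible, so

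$$\mathcal E(\theta,\delta)\le\frac{\delta^2}{\theta-\alpha}+\frac{\delta^2}{2\pi-\theta-\alpha}=\frac{2\pi}k\big(1-Ck^{-1/12}\big)^2\big(1+O_\theta(k^{-1/4})\big).$$

For large $k$, part 1 of Theorem 1 applies. It gives $|e^{i\theta}-z|\ge1-\Re(e^{-i\theta}z)\ge\delta$ for every $z\in\mathcal T_k$. □

*Proof of Corollary 3.* Let $\theta$ be small and take $\delta=1-\cos\theta$. The inequality $\Re(e^{-i\theta}z)\le1-\delta$ then reads

$$\Im z\le(1-\Re z)\cot\theta.$$

Here $\psi(0)=\psi'(\theta)=0$, and $-\psi''\ge0$ on $[0,\theta]$. So every admissible $G$ satisfies

$$\int_0^\theta G'\psi'=\int_0^\theta G\,(-\psi'')\ge\int_0^\theta\psi\,(-\psi'')=\int_0^\theta\psi'^2.$$

By Cauchy–Schwarz, $\mathcal E\ge\int_0^\theta\psi'^2=\int_0^\theta\sin^2$.

In the other direction, let $G$ equal $\psi$ on $[0,\theta]$, equal $\delta$ on $[\theta,2\theta]$, and be affine on $[2\theta,2\pi]$ with $G(2\pi)=0$. This function is admissible, and it has energy $\int_0^\theta\sin^2+O(\theta^4)$. Hence

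$$\mathcal E(\theta,1-\cos\theta)=\frac{\theta^3}3\big(1+O(\theta)\big).$$

Apply the two parts of Theorem 1 with $\theta=(6\pi/k)^{1/3}(1\mp Ck^{-1/12})$ respectively, and use the invariance of $\mathcal T_k$ under conjugation. □

## 8 Real projections and positive contractions

Real projections have products with real trace. Conversely, regarding $\mathbb C^d$ as $\mathbb R^{2d}$ turns a complex product with normalized trace $z$ into a real product with normalized trace $\Re z$. The case $\theta=\pi$ of (5) and of the proof of Corollary 2 therefore gives

$$\inf\frac{\operatorname{tr}(P_k\cdots P_1)}d=-1+\frac{\pi+o(1)}{\sqrt k},$$

where the infimum is over all $d$ and all real orthogonal projections on $\mathbb R^d$. For a single unit vector, the corresponding infimum is $-1+(\pi^2/2+o(1))/k$.

Every matrix $B$ with $0\preceq B\preceq I$ is a convex combination of orthogonal projections. By multilinearity, the normalized trace of a product of $k$ such matrices lies in the closure of $\mathcal T_k$. So Theorem 1 and Corollaries 2 and 3 hold for positive contractions as well.

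## 9 Remark on forgetting

Our results do not improve the worst-case forgetting bound of [Swa+23]. They do limit the number of oscillating modes that can survive many passes.

**Corollary 11.** *Let $A$ be a product of orthogonal projections whose codimensions sum to $K$. For $m>1$ and $0<\theta\le\pi$, at most $64K/(m\theta)$ eigenvalues of $A$ have modulus at least $1-1/m$ and argument in $[\theta,2\pi-\theta]$.*

*Proof.* Suppose that $n$ such eigenvalues have arguments in $[\theta,\pi]$. For these, $Q\ge\pi\theta n^2$ and $\Delta\le2n/m$. The first inequality in (4) then gives $n\le100K/(\pi m\theta)\le32K/(m\theta)$. The same argument applies to $[\pi,2\pi-\theta]$. □

For $k$ tasks of rank one, the spiral shows that there are no such eigenvalues once $m\theta$ exceeds a constant multiple of $k$. Corollary 11 bounds their number before that point. We have not determined $\mathcal T_k$ exactly for fixed $k$, and we have not tried to optimize the exponent $1/12$ in the error terms.
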